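# Drifting games with convex targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much drift the shepherd needs in the continuous drifting game of Freund and Opper, with unit isotropic diffusion in $R^d$, when the target is a convex set that would receive at least half of the sheep without any drift. For the Euclidean norm, the drift needed in the worst case to reduce the loss to a fixed level in $(0,1/2)$ has order exactly $d^{1/6}$. For every other $\ell_p$ norm we determine it up to logarithmic factors.

## 1 Introduction

In [8], Freund and Opper take the small-step limit of Schapire's drifting games [12], which grew out of the analysis of boosting in [7]. They obtain a nonlinear differential equation for the potential in any dimension $d$, and give closed-form solutions for $d=1$. When the target is a half-line or an interval, their formulas show that a drift $\delta$ of constant size lowers the loss by a constant, and that the loss falls at least exponentially in $\delta$.

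We ask how far these conclusions extend to convex targets in higher dimension. We scale the diffusion to be the identity and consider targets whose loss without drift is at most $1/2$.

First, we show that they have no dimension-free extension. For the Euclidean norm there is a polytope whose loss is $1/2$ without drift and at least
$$\frac12-\frac{C\delta}{d^{1/6}}$$
with drift $\delta$, whatever the shepherd does.

Second, we show that this example is extremal. A drift of order $d^{1/6}$ brings any fixed fraction less than one of the sheep into every such target. We also find the corresponding exponent for every $\ell_p$ norm. It rises from $0$ at $p=1$ to $2/3$ at $p=\infty$.

Third, for the Euclidean norm and $\delta\ge d^{1/6}\ln d$, we show that the logarithm of the worst-case loss has order $-\min(\delta,\delta^{3/2}/d^{1/4})$, up to a factor $\sqrt{\ln d}$. The exponential rate of the one-dimensional solutions therefore returns only when $\delta$ is about $\sqrt d$.

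Section 2 describes the game and earlier work, and Section 3 states the main theorem. Section 4 gives the shepherd's strategy. Sections 5 and 6 construct the hard targets for $p\le2$ and $p>2$. Section 7 treats large drifts.

## 2 Background

### 2.1 The continuous game

In each round of a drifting game the shepherd gives every sheep $i$ a weight vector $\mathbf w_i$. The adversary then moves the sheep by allowed steps $\zeta_i$ satisfying $\sum_i\mathbf w_i\cdot\zeta_i\ge\delta\sum_i\|\mathbf w_i\|_p$. We take the loss to be the fraction of sheep that finish outside a set $K\subseteq R^d$.

For the regular step sets of [8], the limiting diffusion matrix is a multiple of the identity. We choose the unit of length so that it is the identity, and measure $\delta$ in this unit. Equation (12) of [8] becomes
$$\frac{\partial\phi}{\partial\tau}=-\frac12\nabla^2\phi+\delta\|\nabla\phi\|_p,\qquad \phi(x,1)=I_{x\notin K}.\tag{1}$$

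Let $1/p+1/q=1$. Since $\min_{\|A\|_q\le\delta}A\cdot v=-\delta\|v\|_p$, Equation (1) is the dynamic programming equation of the controlled diffusion
$$X_\tau=W_\tau+\int_0^\tau A_u\,du,\qquad \|A_u\|_q\le\delta .$$
Here $W$ is a standard Brownian motion on some filtered probability space and $A$ is progressively measurable. The loss of the game, corresponding to $\phi(0,0)$, is
$$\phi_p(K,\delta)=\inf_A\,P(X_1\notin K).\tag{2}$$
We take (2) as the definition. All our results concern this continuous game, in which the limits of many sheep and small steps have already been taken.

Let $\gamma$ be the standard Gaussian measure. A *target* is a closed convex set $K$ with $\gamma(K)\ge1/2$.

### 2.2 Why might the dimension not matter?

Let $Q$ be the upper tail of the standard normal distribution. The half-space $\{x_1\le0\}$ has loss $Q(\delta)$ in every dimension.

For $p=2$, two small changes in the rules make every target easy. A shepherd who knows the noise in advance achieves loss at most $Q(\delta)$, by the Gaussian isoperimetric inequality [2, 13]. A shepherd who is charged only for the average energy $\mathbf E\int\|A\|_2^2\,d\tau$ achieves loss zero with energy at most $2\ln2$, using Föllmer's drift [6, 10]. In the drifting game, however, the drift cannot anticipate the noise and is bounded at every instant.

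Some assumption on the set is then needed even for $d=1$. For $K=\{x:\sin\omega x\ge0\}$, Itô's formula and the Fourier series of the indicator show that the shepherd gains at most $\pi\delta/(2\omega)$.

For convex sets, the closest earlier results concern Gaussian surface area. Ball [1] proved that it is $O(d^{1/4})$, and Nazarov [11] proved with a random polytope that this is sharp. Ball's bound and Föllmer's construction together show that a drift of order $d^{1/4}$ suffices. We know of no better earlier upper bound, and of no earlier polynomial lower bound for the Euclidean norm.

Among later studies of related games, Wang and Kohn [15] justify the continuous limit for several one-dimensional drifting games. Fiedler et al. [5] reduce a high-dimensional vector balancing problem to steering a Brownian motion into an interval under a constraint on the drift. Both study specific targets, whereas we take the worst case.

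### 2.3 Notation

We write $|x|=\|x\|_2$, $\hat x=x/|x|$ and $\theta=1-\tau$. The vector $Z$ is standard Gaussian. Positive constants $c,C$ may change from line to line and are absolute unless stated otherwise. We use the standard estimates
$$\frac cr\,e^{-r^2/2}\le Q(r)\le\frac1r\,e^{-r^2/2}\quad(r\ge1),\qquad Q(r-a)\ge e^{ra-a^2/2}Q(r)\quad(a\ge0),\tag{3}$$
and $Q(r+o(1/r))=(1+o(1))Q(r)$ as $r\to\infty$.

## 3 The critical drift

Let $\Delta_p(d,\varepsilon)$ be the infimum of the $\delta$ for which $\phi_p(K,\delta)\le\varepsilon$ for every target $K\subseteq R^d$. Put
$$\kappa(p)=\begin{cases}\dfrac1{q(q+1)},&1\le p\le2,\\[2mm] \dfrac23-\dfrac1p,&2\le p\le\infty,\end{cases}$$
with $\kappa(1)=0$.

**Theorem 1** *Fix $p\in[1,\infty]$ and $\varepsilon\in(0,1/2)$. There are $c,C>0$, depending only on $p$ and $\varepsilon$, such that for all sufficiently large $d$,*
$$\begin{aligned}
c\,d^{1/6}&\le\Delta_2(d,\varepsilon)\le C\,d^{1/6},\\
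c\,d^{\kappa(p)}&\le\Delta_p(d,\varepsilon)\le C\,d^{\kappa(p)}\sqrt{\ln d}&&(p<2),\\
d^{\kappa(p)}/\ln^2d&\le\Delta_p(d,\varepsilon)\le C\,d^{\kappa(p)}&&(p>2).
\end{aligned}$$

An informal calculation explains the exponent $1/6$. Take a polytope with about $1/Q(r)$ random facets at distance $r$ from the origin. The shepherd can push a sheep away from the facet it is about to cross. That facet can be identified only during the last $1/r^2$ units of time, and the gain is of order $\delta/r$. The shepherd can also push toward the origin throughout the game, which gains about $\delta r^2/\sqrt d$. The sum is smallest at $r=d^{1/6}$. Nazarov's polytope, which has $r=d^{1/4}$, is easy because of the second strategy.

The upper bounds in Theorem 1 follow from Theorem 2. The lower bounds follow from Theorem 6 for $1<p\le2$, from Theorem 8 for $p>2$, and from the half-space for $p=1$.

## 4 A strategy for every convex target

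**Theorem 2** *Let $0<\varepsilon<1$ and $\ell=\ln(6/\varepsilon)$. Then*
$$\Delta_2(d,\varepsilon)\le C\left(d^{1/6}\ell^{2/3}+\ell\right).$$
*For $p<2$ we have $\Delta_p(d,\varepsilon)\le C\ell\,d^{\kappa(p)}\sqrt{\ln 2d}$. For $p>2$ we have $\Delta_p(d,\varepsilon)\le d^{1/2-1/p}\Delta_2(d,\varepsilon)$.*

The strategy combines the two kinds of push. We show that a slight contraction of the flock leaves a quarter of it well inside the target. The shepherd produces this contraction and draws the sheep toward that inner region.

We begin with two inequalities for polyhedra. The first is Nazarov's (see [11, 9]). The second adapts his argument to other norms.

**Lemma 3** *Let $\nu_1,\dots,\nu_N$ be distinct Euclidean unit vectors and $b_1,\dots,b_N$ real numbers. Let $\sigma_i$ be the integral of the Gaussian density over the facet*
$$F_i=\{x:\ \nu_i\cdot x=b_i,\ \ \nu_j\cdot x<b_j\text{ for }j\ne i\}.$$
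*Then, for every norm $\|\cdot\|_*$,*
$$\sum_i\frac{\sigma_i}{1+\max(b_i,0)}\le1,\qquad\sum_i\|\nu_i\|_*\,\sigma_i\le\mathbf E\|Z\|_* .$$

**Proof:** Choose $n_i$ with $n_i\cdot\nu_i=\|\nu_i\|_*$ and $n_i\cdot v\le\|v\|_*$ for all $v$. The prisms $P_i=\{y+un_i:y\in F_i,\ u>0\}$ are disjoint. Indeed, suppose $y+un_i=y'+u'n_j$ with $i\ne j$. The inner product with $\nu_i$ gives $u<u'$, and the inner product with $\nu_j$ gives $u'<u$.

For the Euclidean norm, $n_i=\nu_i$ and
$$\sigma_i=\gamma(P_i)\,\frac{e^{-b_i^2/2}}{\sqrt{2\pi}\,Q(b_i)}\le\gamma(P_i)\,\bigl(1+\max(b_i,0)\bigr).$$
Summing proves the first inequality.

For a general norm, the map $(y,u)\mapsto y+un_i$ has Jacobian $\|\nu_i\|_*$. Integrating the derivative of the Gaussian density along each ray gives
$$\|\nu_i\|_*\,\sigma_i=\int_{P_i}n_i\cdot x\,d\gamma\le\int_{P_i}\|x\|_*\,d\gamma .$$
Summing proves the second. ■

**Lemma 4** *Let $K$ be a target, $0<\eta\le1$ and $\rho>0$. Suppose that for some norm $\|\cdot\|_*$,*
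$$16\rho\|\nu\|_q\le\sqrt\eta+\frac{\|\nu\|_*}{\mathbf E\|Z\|_*}\qquad\text{whenever }|\nu|=1.\tag{4}$$
*Then there is a closed set $K'$ with $\gamma(K')\ge1/4$ such that $x+v\in(1+\eta)K$ for all $x\in K'$ and $\|v\|_p\le\rho$.*

**Proof:** Let $h(\nu)=\sup_{x\in K}\nu\cdot x$. This is nonnegative because $\gamma(K)\ge1/2$. For unit vectors with $h(\nu)<\infty$ define
$$\lambda(\nu)=\frac1{8(1+h(\nu))}+\frac{\|\nu\|_*}{8\,\mathbf E\|Z\|_*},\qquad K'=\bigcap_\nu\{x:\nu\cdot x\le h(\nu)-\lambda(\nu)\}.$$

Take finitely many of these directions, and consider the polyhedron with offsets $h(\nu_i)-u\lambda(\nu_i)$ for $0\le u\le1$. Its measure is Lipschitz in $u$ and is at least $1/2$ at $u=0$. For almost every $u$ the derivative of the measure is $-\sum_i\lambda(\nu_i)\sigma_i$, which is at least $-1/4$ by Lemma 3. The measure at $u=1$ is therefore at least $1/4$. Countably many directions suffice to define $K'$, so $\gamma(K')\ge1/4$.

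Considering $h\ge\eta^{-1/2}$ and $h<\eta^{-1/2}$ separately, we see that
$$\eta h+\frac1{8(1+h)}\ge\frac{\sqrt\eta}{16}.$$
With (4), this gives $\rho\|\nu\|_q\le\eta h(\nu)+\lambda(\nu)$. Hence $\nu\cdot(x+v)\le(1+\eta)h(\nu)$ for all $\nu$, as required. ■

**Lemma 5** *Let $p\le2$ and assume the hypotheses of Lemma 4. Then $\phi_p(K,\delta)\le6e^{-\ell}$ for every $\ell>0$ and*
$$\delta\ge\frac{8\ell}\rho+3\eta\left(\mathbf E\|Z\|_q+\sqrt{2\ell}\right).$$

**Proof:** Put $\Lambda=2\ell/\rho$ and $\beta=(1+\eta)^2-1\le3\eta$. Let $F(x)$ be $\Lambda$ times the $\ell_p$ distance from $x$ to $K'/(1+\eta)$. Outside $K$ this distance is at least $\rho/2$, so $F\ge\ell$ there.

We use Föllmer's construction. Reweight Wiener measure in proportion to $f(X_1)$, where $X$ is the coordinate process and $f(x)=\exp(-F(x)-\beta|x|^2/2)$. The law of $X_1$ is then the law of $Z/(1+\eta)$ reweighted by $e^{-F}$. Since $\gamma(K')\ge1/4$,
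$$P(X_1\notin K)\le4e^{-\ell}.$$

By Girsanov's theorem, $dX=\nabla\ln H(X,\tau)\,d\tau+dW$ under the new measure, where $H(x,\tau)=\mathbf Ef(x+\sqrt\theta Z)$. Completing the square shows that, up to a factor independent of $x$,
$$H(x,\tau)=\exp\left(-\frac{\beta|x|^2}{2(1+\beta\theta)}\right)\ \mathbf E\exp\left(-F\left(\frac x{1+\beta\theta}+\sqrt{\frac\theta{1+\beta\theta}}\,Z\right)\right).$$
The logarithm of the last expectation is $\Lambda$-Lipschitz in the $\ell_p$ norm. The drift is thus $-\beta Y_\tau+b_\tau$, where $Y_\tau=X_\tau/(1+\beta\theta)$ and $\|b_\tau\|_q\le\Lambda$.

The product rule gives $dY=(b\,d\tau+dW)/(1+\beta\theta)$. So $\|Y_\tau\|_q\le\Lambda+\|M_\tau\|_q$, where $M=\int dW/(1+\beta\theta)$. The drift therefore has $\ell_q$ norm at most $4\Lambda+3\eta\|M_\tau\|_q$.

The process $M$ is a Brownian motion run for a deterministic time of at most one. Since $q\ge2$, Lévy's maximal inequality and Gaussian concentration give
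$$P\left(\sup_\tau\|M_\tau\|_q\ge\mathbf E\|Z\|_q+\sqrt{2\ell}\right)\le2e^{-\ell}.$$
The shepherd uses the drift above until $\|M_\tau\|_q$ reaches this level, and no drift afterwards. This is admissible and has loss at most $6e^{-\ell}$. ■

**Proof of Theorem 2:** For $p=2$, condition (4) holds with $\rho=\sqrt\eta/16$. Lemma 5 gives $\Delta_2\le C(\ell/\sqrt\eta+\eta\sqrt d)$. Take $\eta=\min(1,(\ell/\sqrt d)^{2/3})$.

For $p<2$, let $k=\lceil d^{1/(q+1)}\rceil$ and $\eta=1/k$. Let $\|\nu\|_*$ be the $\ell_q$ norm of the $k$ coordinates of $\nu$ that are largest in absolute value. If $|\nu|=1$, the other coordinates have absolute value at most $k^{-1/2}$, so
$$\|\nu\|_q\le\|\nu\|_*+k^{1/q-1/2}.$$
Also $\mathbf E\|Z\|_*\le k^{1/q}\sqrt{2\ln2d}$ and $\mathbf E\|Z\|_q\le d^{1/q}\sqrt{2\ln2d}$. Thus (4) holds with $1/\rho=16k^{1/q}\sqrt{2\ln2d}$. Both $k^{1/q}$ and $d^{1/q}/k$ are at most $2d^{\kappa(p)}$, so Lemma 5 gives the claim.

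For $p>2$, use the Euclidean strategy and $\|A\|_q\le d^{1/2-1/p}|A|$. ■

## 5 A target that resists the shepherd

**Theorem 6** *Let $1<p\le2$. For every $d$ there is a convex polyhedron $K\subseteq R^d$ with $\gamma(K)=1/2$ such that, for all $\delta\ge0$,*
$$\phi_p(K,\delta)\ge\frac12-C_p\,\delta\,d^{-\kappa(p)},$$
*where $C_p$ depends only on $p$.*

The target requires each of many random averages of coordinates to stay below a threshold. It is a sparse relative of Nazarov's polytope, in the spirit of Talagrand's random monotone sets [14].

The difficulty is that a large drift can take the sheep to places that an uncontrolled sheep almost never visits. Monotonicity lets us bound the shepherd's gain by an expectation over the *uncontrolled* motion. For $r>0$ define the nondecreasing function
$$g_\tau(y)=\theta^{-1/2}\exp\left(-\frac{(r-y)_+^2}{2\theta}\right).$$

**Lemma 7** *Let $a_1,\dots,a_N$ be unit vectors with nonnegative coordinates, let $b\ge r$, and let $K_b=\{x:a_i\cdot x\le b\text{ for all }i\}$. Every admissible drift satisfies*
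$$P(X_1\in K_b)\le\gamma(K_b)+\delta\int_0^1\mathbf E\|G_\tau\|_p\,d\tau,\qquad G_\tau=\sum_ig_\tau(a_i\cdot W_\tau)\,a_i .$$

**Proof:** Replace the positive coordinates of the drift process by zero. The drift remains admissible, and $P(X_1\in K_b)$ cannot decrease. We may therefore assume that $A_\tau\le0$ and $X_\tau\le W_\tau$ coordinatewise.

Let $U(x,\tau)=P(x+\sqrt\theta Z\in K_b)$. For $v\ge0$ and $u>0$,
$$U(x-uv,\tau)-U(x,\tau)\le\sum_iP\left(b<a_i\cdot(x+\sqrt\theta Z)\le b+u\,a_i\cdot v\right).$$
The density of $a_i\cdot(x+\sqrt\theta Z)$ on $[r,\infty)$ is at most $g_\tau(a_i\cdot x)$. Letting $u\to0$ gives $-v\cdot\nabla U(x,\tau)\le\sum_ig_\tau(a_i\cdot x)\,a_i\cdot v$. Since $g_\tau$ is nondecreasing and $X_\tau\le W_\tau$,
$$A_\tau\cdot\nabla U(X_\tau,\tau)\le-A_\tau\cdot G_\tau\le\delta\|G_\tau\|_p .$$

The function $U$ solves the backward heat equation, and $U(0,0)=\gamma(K_b)$. Apply Itô's formula on $[0,\tau]$, take expectations, and let $\tau\to1$. By Girsanov's theorem $X_1$ has a density, so $U(X_\tau,\tau)\to I_{X_1\in K_b}$ almost surely. ■

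**Proof of Theorem 6:** Put
$$k=\lfloor d^{1/(q+1)}\rfloor,\qquad n=\lfloor d/k\rfloor,\qquad r=\sqrt k,\qquad N=\lceil8/Q(r)\rceil .$$
Then $n\ge\max(k^2,k^q/2)$ and $N\le Cre^{r^2/2}$. It suffices to bound the shepherd's gain by $C_p\delta k^{-1/q}$. If $k$ is below an absolute constant, the half-space does this, so assume that $k$ is large.

Arrange $kn$ of the coordinates in $k$ blocks of size $n$. Choose $a_1,\dots,a_N$ independently. Each has the value $k^{-1/2}$ at one uniformly random coordinate of every block, and is zero elsewhere. Expectations below include this choice.

*The measure of the target.* Two of the vectors share a binomial number $m$ of nonzero coordinates, with parameters $k$ and $1/n$. If $m=0$, the events $a_1\cdot Z>r$ and $a_2\cdot Z>r$ are independent. In general $(a_1+a_2)\cdot Z$ has variance $2+2m/k$. By (3), the probability of both events is at most
$$Q\left(r\sqrt{\frac2{1+m/k}}\right)\le\frac{e^{-k+m}}r\le Cre^mQ(r)^2 .$$
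Since $\mathbf E[e^mI_{m\ge1}]\le Ck/n\le C/k$, averaging over $m$ gives at most $(1+C/r)Q(r)^2$.

Chebyshev's inequality for the number of violated constraints now gives $\mathbf E\gamma(K_r)\le1/8+C/r\le1/5$. Hence
$$P\bigl(\gamma(K_r)\le1/2\bigr)\ge3/5.\tag{5}$$

Next we split $G_\tau$ into $\bar G_\tau=\mathbf E[G_\tau\mid W_\tau]$ and a fluctuation. These correspond to the two strategies described in Section 3.

*The mean.* The inequality $z_+^2/(2\theta)\ge rz-r^2\theta/2$ gives
$$Ng_\tau(y)\le Cr\,\theta^{-1/2}e^{ry-r^2\tau/2}.$$
For each coordinate $j$ let $E_j=\exp(W_{\tau,j}-\tau/2)$. These variables are independent, with mean one and second moment at most $e$. Because $r=\sqrt k$, the quantity $\exp(r\,a_i\cdot W_\tau-r^2\tau/2)$ is the product of the $E_j$ over the support of $a_i$.

It follows that, for $j$ in one of the blocks,
$$0\le\bar G_{\tau,j}\le\frac C{n\sqrt\theta}\,E_j\prod_{\text{blocks }J\not\ni j}\left(\frac1n\sum_{l\in J}E_l\right).$$
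Each block average has second moment at most $1+2/n$, so $\mathbf E\bar G_{\tau,j}^2\le C/(n^2\theta)$. Since $p\le2$,
$$\int_0^1\mathbf E\|\bar G_\tau\|_p\,d\tau\le\frac{C(kn)^{1/p}}n=Ck^{1/p}n^{-1/q}\le Ck^{-1/q}.\tag{6}$$

*The fluctuation.* Given $W_\tau$, the terms of $G_\tau$ are independent. Symmetrize with random signs, and apply $\mathbf E|\sum_i\pm x_i|^p\le\sum_i|x_i|^p$ in each coordinate. As $\|a_i\|_p=k^{1/p-1/2}$, we obtain
$$\mathbf E\|G_\tau-\bar G_\tau\|_p\le2k^{1/p-1/2}\left(N\,\mathbf E\,g_\tau(\sqrt\tau\,\xi)^p\right)^{1/p},$$
where $\xi$ is standard normal.

Separating the event $\sqrt\tau\,\xi\ge r$ and evaluating a Gaussian integral gives
$$\theta^{p/2}\,\mathbf E\,g_\tau(\sqrt\tau\,\xi)^p\le Q(r/\sqrt\tau)+\sqrt{\frac{\theta/p}{1-\theta/q}}\ \exp\left(-\frac{r^2}{2(1-\theta/q)}\right).$$
Using (3), $q\ge2$ and $1/(1-z)\ge1+z$, we get
$$N\,\mathbf E\,g_\tau(\sqrt\tau\,\xi)^p\le C\theta^{-p/2}(1+r\sqrt\theta)\,e^{-r^2\theta/(2q)}.$$
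The substitution $u=r^2\theta$ now yields
$$\int_0^1\mathbf E\|G_\tau-\bar G_\tau\|_p\,d\tau\le\frac{Ck^{1/p-1/2}}r\int_0^\infty\frac{1+\sqrt u}{\sqrt u}\,e^{-u/(2pq)}\,du=C_pk^{-1/q}.\tag{7}$$

By (6), (7) and Markov's inequality, the integral in Lemma 7 is at most $C_pk^{-1/q}$ for at least half of the choices of the $a_i$. By (5), one such choice also has $\gamma(K_r)\le1/2$. By continuity, $\gamma(K_b)=1/2$ for some $b\ge r$. Lemma 7 applied to $K_b$ completes the proof. ■

## 6 Norms with $p>2$

**Theorem 8** *Fix $\varepsilon\in(0,1/2)$. For all sufficiently large $d$ there is a target $K\subseteq R^d$ such that, for every $p\ge2$,*
$$\phi_p\left(K,\ d^{2/3-1/p}/\ln^2d\right)>\varepsilon .$$

Here we use Nazarov's dense random facets. We show that shortly before the end of the game, every position from which success is plausible carries a substantial risk of crossing a facet. The time that remains is too short for the drift to matter.

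We need an inequality of Boucheron, Lugosi and Massart [3]. Let $f\ge0$ be a function of independent variables. Suppose there are functions $f_i$, not depending on the $i$th variable, with $0\le f-f_i\le1$ and $\sum_i(f-f_i)\le f$. Then for $u>0$,
$$P(f\le\mathbf Ef-u)\le\exp\left(-\frac{u^2}{2\,\mathbf Ef}\right).\tag{8}$$

**Proof:** Since $\|A\|_1\le d^{1/p}\|A\|_q$, it suffices to treat $p=\infty$. Choose $\lambda<\ln2$ with $1-e^{-\lambda}>\varepsilon$. Put
$$L=\ln d,\quad r=d^{1/6},\quad\delta=\frac{d^{2/3}}{L^2},\quad\theta=1-\tau=\frac{1600L}{r^2},\quad\omega=L^{-1/4}.$$

Draw $N=\lfloor\lambda/Q(r)\rfloor$ independent standard Gaussian vectors $v_i$. Call $v$ *flat* if $\|v\|_\infty\le4\sqrt L$ and $|v|\le2\sqrt d$. Define
$$K=\left\{x:\ \|x\|_\infty\le3\sqrt L,\ \ |x|\le2\sqrt d,\ \ v_i\cdot x\le r\sqrt d\text{ for all flat }v_i\right\}.$$
For a fixed $x$ with $|x|\le\sqrt d+L$, we have
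$$P(v_i\cdot x>r\sqrt d)\le(1+o(1))Q(r),\tag{9}$$
because $r^2L/\sqrt d\to0$. Thus $\mathbf E\gamma(K)\ge e^{-\lambda}-o(1)$. Since $e^{-\lambda}>1/2$, the probability that $K$ is a target is bounded away from zero.

Let
$$\Omega=\left\{x:\ \tau d-d^{2/3}/L\le|x|^2\le9d,\ \ \|x\|_\infty\le d^{1/3}\right\}.$$
We claim that, with probability $1-o(1)$ over the $v_i$, uniformly for all $x\in\Omega$,
$$P_Z\left(v_i\cdot(x+\sqrt\theta Z)>r\sqrt d+\omega d^{1/3}\text{ for some flat }v_i\right)\ge1-e^{-\lambda}-o(1).\tag{10}$$

*One position.* Fix $x\in\Omega$. Call $z$ *typical* if
$$\bigl||z|^2-d\bigr|\le L\sqrt d,\qquad\|z\|_\infty\le3\sqrt L,\qquad|x\cdot z|\le L\sqrt d .$$
Typical vectors have measure $1-o(1)$, uniformly in $x$. For typical $z$ and large $d$, the vector $y=x+\sqrt\theta z$ satisfies
$$d-2d^{2/3}/L\le|y|^2\le16d,\qquad\|\hat y\|_\infty\le3/r,\qquad\hat y\cdot\hat z\ge\sqrt\theta/5=8\sqrt L/r.\tag{11}$$
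Say that $v$ *catches* $z$ if $z$ is typical, $v$ is flat, $v\cdot\hat y>r+3\omega/r$, and $v\cdot\hat z\ge4\sqrt L$.

A Gaussian vector $v$ catches a given typical $z$ with probability at least $(1-o(1))Q(r)$. To see this, write $v=v'+(\xi-v'\cdot\hat y)\hat y$, where the vector $v'$ and the scalar $\xi$ are independent and standard Gaussian. The event $r+3\omega/r<\xi<2r$ has probability $(1-o(1))Q(r)$. Independently, with probability $1-o(1)$,
$$|v'\cdot\hat y|\le r/4,\qquad\|v'\|_\infty\le3\sqrt L,\qquad|v'|\le\tfrac32\sqrt d,\qquad v'\cdot\hat z\ge-\sqrt L .$$
On these events, (11) gives $\|v\|_\infty\le3\sqrt L+9$, $|v|\le\frac32\sqrt d+3r$ and $v\cdot\hat z\ge5\sqrt L$. So $v$ catches $z$ when $d$ is large.

Let $\Psi_x$ be the Gaussian measure of the set of $z$ caught by some $v_i$. We have shown that $\mathbf E\Psi_x\ge1-e^{-\lambda}-o(1)$.

*All positions.* If $v$ catches $z$, then $\hat v\cdot\hat z\ge2\sqrt{L/d}$. The spherical cap bound $P(\hat v\cdot\hat Z\ge a)\le e^{-da^2/2}$ shows that one vector catches a set of measure at most $d^{-2}$. The sets caught by $v_i$ alone are disjoint for different $i$. Therefore (8) applies to $f=d^2\Psi_x$, with $f_i$ obtained by omitting $v_i$, and
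$$P(\Psi_x\le\mathbf E\Psi_x-1/L)\le\exp\left(-\frac{d^2}{2L^2}\right).$$

Take a union bound over a Euclidean $1/d$-net of $\Omega$, contained in $\Omega$ and of size $e^{O(dL)}$. If $v$ catches $z$ for a net point, then (11) gives $v\cdot y>r\sqrt d+2\omega d^{1/3}$. Moving $x$ by $1/d$ changes $v\cdot y$ by at most $2/\sqrt d$. This proves (10). Fix vectors $v_i$ for which (10) holds and $K$ is a target.

*The game.* Take any drift with $\|A\|_1\le\delta$, and write
$$X_1=X_\tau+\sqrt\theta Z+D,\qquad\|D\|_1\le\delta\theta=1600\,d^{1/3}/L,$$
where $Z=(W_1-W_\tau)/\sqrt\theta$ is independent of $X_\tau$. With probability $1-o(1)$ we have $\|Z\|_\infty\le3\sqrt L$, $|Z|\le2\sqrt d$ and
$$|X_\tau|^2\ge|W_\tau|^2-2\delta\|W_\tau\|_\infty\ge\tau d-d^{2/3}/L .$$
On this event, $X_1\in K$ implies $X_\tau\in\Omega$, by the first two constraints defining $K$.

For a flat vector $v_i$ we have $|v_i\cdot D|\le6400\,d^{1/3}/\sqrt L$, which is less than $\omega d^{1/3}$ for large $d$. So $X_1\in K$ also requires the event in (10) to fail at $x=X_\tau$. Hence $P(X_1\in K)\le e^{-\lambda}+o(1)$, uniformly over drifts. ■

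## 7 The game for large values of $\delta$

We return to the Euclidean norm and ask how fast the loss falls beyond the critical drift.

**Theorem 9** *For $d\ge3$ and $\delta\ge d^{1/6}\ln d$,*
$$\exp\left(-C\min\left(\delta,\ \frac{\delta^{3/2}\sqrt{\ln d}}{d^{1/4}}\right)\right)\le\sup_{\text{targets }K}\phi_2(K,\delta)\le6\exp\left(-c\min\left(\delta,\ \frac{\delta^{3/2}}{d^{1/4}}\right)\right).$$

The lower bound uses a target in which the shepherd cannot keep the sheep far from the boundary. A last burst of noise then carries some of them across it.

**Proof:** The upper bound is Theorem 2 solved for $\varepsilon$.

For the lower bound, suppose that $K\subseteq\{x:\nu\cdot x\le h\}$ with $|\nu|=1$, and that $\nu\cdot X_\tau\ge h-\rho$. The remaining drift moves the sheep by at most $\delta\theta$. Given the past, the probability that $X_1\notin K$ is therefore at least
$$Q\left(\frac{\rho+\delta\theta}{\sqrt\theta}\right).\tag{12}$$

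For the slab $\{|x_1|\le1\}$ we can always take $\rho=1$. With $\theta=1/\delta$, the loss is at least $Q(2\sqrt\delta)\ge e^{-C\delta}$. Writing $L=\ln d$, this proves the claim when $\delta\ge\sqrt d/L$, and also when $d$ is bounded.

Otherwise define $r$ by $r^2=L\sqrt d/\delta$, so that $L\le r\le d^{1/6}$. Draw $N=\lfloor1/(8Q(r))\rfloor$ independent standard Gaussian vectors and let
$$K=\{x:\ v_i\cdot x\le r\sqrt d\text{ for all }i\}.$$
Estimate (9) still holds. By Markov's inequality, $K$ is a target with probability at least $3/4-o(1)$. Since $N=e^{o(d)}$, all $|v_i|$ lie in $[\sqrt d/2,2\sqrt d]$ with probability $1-o(1)$.

By (3), $NQ(r-3L/r)\ge cd^3$. For a fixed unit vector $u$, the probability that $\max_iv_i\cdot u\le r-3L/r$ is thus at most $e^{-cd^3}$. A union bound over a $1/d$-net of the sphere shows that, with probability $1-o(1)$,
$$\max_iv_i\cdot x\ge(r-4L/r)|x|\qquad\text{for every }x.$$
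Fix vectors with all these properties.

Take $\theta=L/(r\delta)=r/\sqrt d$, which is at most $\delta/\sqrt d$. With probability at least $1/2$ we have $|W_\tau|\ge\sqrt\tau(\sqrt d-\delta)$, and then
$$|X_\tau|\ge\sqrt d-3\delta=\sqrt d\,(1-3L/r^2).$$
In that case $v_i\cdot X_\tau\ge\sqrt d\,(r-7L/r)$ for some $i$, so (12) applies with $\rho=14L/r$. The loss is at least $\frac12Q(15\sqrt{\delta L/r})$. Since $\delta L/r=\delta^{3/2}\sqrt L/d^{1/4}\ge1$, the claim follows from (3). ■

## References

[1] Keith Ball. The reverse isoperimetric problem for Gaussian measure. *Discrete and Computational Geometry*, 10:411–420, 1993.

[2] Christer Borell. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30:207–216, 1975.

[3] Stéphane Boucheron, Gábor Lugosi, and Pascal Massart. A sharp concentration inequality with applications. *Random Structures and Algorithms*, 16(3):277–292, 2000. See also [4, Chapter 6].

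[4] Stéphane Boucheron, Gábor Lugosi, and Pascal Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] Christian Fiedler, Joe Jackson, Daniel Lacker, and Jonathan Niles-Weed. The mean-field limit of online stochastic vector balancing. arXiv:2605.14149, 2026.

[6] Hans Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Lecture Notes in Control and Information Sciences 69, pages 156–163. Springer, 1985.

[7] Yoav Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121(2):256–285, 1995.

[8] Yoav Freund and Manfred Opper. Continuous drifting games. Manuscript dated January 25, 2002.

[9] Adam Klivans, Ryan O'Donnell, and Rocco Servedio. Learning geometric concepts via Gaussian surface area. In *Proceedings of the 49th IEEE Symposium on Foundations of Computer Science*, 2008.

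[10] Joseph Lehec. Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 49(3):885–899, 2013.

[11] Fedor Nazarov. On the maximal perimeter of a convex set in $R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807, pages 169–187. Springer, 2003.

[12] Robert E. Schapire. Drifting games. *Machine Learning*, 43(3):265–291, 2001.

[13] V. N. Sudakov and B. S. Tsirelson. Extremal properties of half-spaces for spherically invariant measures. *Journal of Soviet Mathematics*, 9:9–18, 1978.

[14] Michel Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16(2):243–258, 1996.

[15] Zhilei Wang and Robert V. Kohn. A new approach to drifting games, based on asymptotically optimal potentials. arXiv:2207.11405, 2022.
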